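# The Effective Horizon of Off-Policy Policy Evaluation with Hidden Option Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The data needed to evaluate a policy by importance sampling can grow exponentially with the horizon $H$. Options of length $J$ shorten the horizon to $H/J$, provided that the log shows where each option began. We ask how much of this saving survives when it does not. In our setting the policy proposes an option at every step, and at most one proposal in each window of $J$ steps is adopted, at a hidden time. For importance ratios within $\theta<1$ of one, we determine the exact exponential rate of the minimax sample size, which is an elliptic integral. We also find the limiting minimax error throughout the transition. As the two policies approach each other, the effective horizon tends to
$$H\,\frac{\operatorname{arccosh}J}{\sqrt{J^2-1}},$$
which is about $(H/J)\log(2J)$. An estimator with signed weights and no tuning parameters attains these limits. In contrast, keeping only the most recent weights leaves the horizon at $H$, however their number is chosen.

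## 1 Introduction

Many systems that are evaluated from historical data give advice more often than it can be acted on. A tutor may suggest an activity at every step, while the student takes a suggestion only after finishing the current activity. The log records the suggestions and the outcome, but it may not record which suggestions were taken. Most of the importance weights in such a trajectory are pure noise, and we cannot tell which.

Guo, Thomas and Brunskill [1] proposed two remedies for long horizons in off-policy policy evaluation (OPE). The first uses options [2] of length at least $J$, which reduce the variance in their worst-case example from order $2^H$ to order $2^{H/J}$. The second uses a covariance test to choose weights to drop, and leads to their algorithm INCRIS. The first needs the option boundaries, and the second tries to discover unnecessary weights from data. Together they suggest a question: *what is the horizon when we know that options are running but cannot see their boundaries?*

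Later work does not settle this. Shen et al. [3] and Bossens and Thomas [4] drop the weights of irrelevant states, which must be recognizable from observations. Marginalized importance sampling [5] needs an observed Markov state. So do recent methods for hierarchical policies without option annotations [6] and for noisily recorded actions [7]. Hu and Wager [8] obtain minimax rates under partial observability, but rely on mixing. Estimators for slates [9] and low-order interactions [10] replace products of weights by low-degree polynomials. That idea gives an unbiased estimator here, but for nearby policies its variance bound hardly improves on ordinary importance sampling. Closest to our result, Chatterjee and Diaconis [11] show that importance sampling has a sample size threshold at the exponential of a Kullback–Leibler divergence. Their threshold is our case $J=1$.

We find the threshold for every $J$, over all estimators, without observed Markov states or mixing. We first reduce the problem to a convex program, using the duality between linear estimators and two-point lower bounds [12, 13]. We then analyze its matrix through a commuting tridiagonal matrix. This device is familiar from Slepian's prolate sequences [14]; see [15] for its use with the Pascal matrix. We also treat more general pairs of policies, and show that INCRIS cannot obtain the saving.

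## 2 Background

An episode has $H=KJ$ steps, divided into $K$ consecutive windows $I_1,\dots,I_K$ of length $J$. At step $t$ the domain produces an observation $s_t$ and a flag $\beta_t\in\{0,1\}$, which says whether the running option has terminated. The policy then proposes an option $o_t\sim\mu(\cdot\mid s_t)$ from a finite set. The proposal is adopted if $\beta_t=1$ and discarded otherwise. A default option runs until the first adoption. The episode ends with a return $G$, scaled to lie in $[0,1]$.

**Definition 1.** A domain has **$J$-hidden options** if:

1. each window contains at most one adoption;
2. the conditional laws of $(s_t,\beta_t)$ and of $G$, given the past, depend only on past observations, flags and adopted proposals;
3. the log contains only $(s_t,o_t)_{t\le H}$ and $G$.

The domain may have any latent state, and observations may include earlier primitive actions and rewards. The first condition holds whenever options last at least $J$ steps.

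We have $n$ independent logs from a known behavior policy $\mu_b$. We want the expected return $V$ of a known evaluation policy $\mu_e$ over the same options. Expectations are under $\mu_b$ unless stated otherwise. Let $\rho_t=\mu_e(o_t\mid s_t)/\mu_b(o_t\mid s_t)$. Except in Section 5, we assume
$$|\mu_e(o\mid s)-\mu_b(o\mid s)|\le\theta\,\mu_b(o\mid s),\qquad 0<\theta\le1. \tag{1}$$
The example behind the bound $2^H$ in [1] has $\theta=1$. The minimax mean squared error (MSE) is
$$R_n=\sup_{\mu_b,\mu_e}\ \inf_{\widehat V}\ \sup_{\text{domains}}\ \mathbb E(\widehat V-V)^2,$$
where the policies satisfy (1) and the domains have $J$-hidden options.

The *executed trajectory* consists of all observations, all flags, the adopted proposals and $G$. The law of an episode factorizes into domain terms and policy terms. Hence, given the executed trajectory, the discarded proposals are independent with laws $\mu_b(\cdot\mid s_t)$, and
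$$V=\mathbb E\Big[G\prod_{t:\beta_t=1}\rho_t\Big]. \tag{2}$$

## 3 Importance Sampling and Hidden Options

The weight in (2) cannot be computed from the log. One substitute applies the additive weight used for slates [9] to each window:
$$\prod_{j=1}^K\Big(1+\sum_{t\in I_j}(\rho_t-1)\Big). \tag{3}$$
Its conditional mean given the executed trajectory is the weight in (2), so it gives an unbiased estimate. Its second moment can be $(1+J\theta^2)^K$. For small $\theta$ this has nearly the same exponential rate as the $(1+\theta^2)^H$ of ordinary importance sampling. We will do much better by allowing a little bias.

### 3.1 Hidden-Option Importance Sampling (HOIS)

Let $\delta=1/J$. For $y\in\{\pm1\}^K$, let $|y|$ count the entries equal to $+1$. A *$\delta$-correlated copy* of $y$ has conditionally independent entries $y'_j\in\{\pm1\}$ with means $\delta y_j$. For uniform $y$ and $0\le k,l\le K$, define
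$$S_{kl}=\Pr(|y|=k,\ |y'|=l),\qquad b_z(k)=\binom Kk\Big(\frac{1+z}2\Big)^k\Big(\frac{1-z}2\Big)^{K-k}.$$
Like INCRIS, our algorithm balances squared bias against variance. It uses worst-case bounds that require no data:
$$U_n=\frac14\min_{h\in\mathbb R^{K+1}}\Big(\|Sh-b_\theta\|_1^2+\frac{h^\top Sh}{n}\Big). \tag{4}$$

> **Algorithm 1: HOIS**
>
> 1. Find a minimizer $h$ of (4).
> 2. For each episode and window, compute $\bar\xi_j=\frac1{J\theta}\sum_{t\in I_j}(\rho_t-1)$.
> 3. Let the episode's weight $W_h$ be the mean of $h(N)$, where $N$ is a sum of independent Bernoulli variables with means $(1+\bar\xi_j)/2$.
> 4. Return $\frac12+\frac1n\sum_{i=1}^n W_h^{(i)}\big(G^{(i)}-\frac12\big)$.

Step 3 takes $O(K^2)$ arithmetic operations per episode. The weights can be negative.

**Theorem 1.** *For all $n,K,J$ and $\theta$, the MSE of HOIS is at most $U_n$, and $R_n\ge U_n/14$.* **Proof.** See appendix.

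**Corollary 1.** *If $\theta=1$, then $U_n=\frac14\big(1+n(J+1)^{-H/J}\big)^{-1}$.*

Corollary 1 follows by solving (4), as we do in the appendix. In the setting of [1], hiding the boundaries replaces $2^{H/J}$ by $(J+1)^{H/J}$. At this endpoint the weight (3) already has the right rate. The main difficulty lies in $\theta<1$.

## 4 The Effective Horizon

Define
$$\Lambda(J,\theta)=\int_0^{\pi/2}\frac{1-\sqrt{1-\theta^2\sin^2\phi}}{\sin\phi\,\sqrt{\cos^2\phi+J^{-2}\sin^2\phi}}\,d\phi, \tag{5}$$
and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix $J\ge1$ and $0<\theta<1$, and let $\nu=\sqrt{1-\theta^2}\,\partial_\theta\Lambda(J,\theta)$. Suppose that $K\to\infty$ and*
$$\frac{\log n-K\Lambda(J,\theta)}{\nu\sqrt K}\to\gamma\in[-\infty,\infty].$$
*Then $R_n$ and the worst-case MSE of HOIS both converge to $\frac14\Phi(-\gamma)^2$.* **Proof.** See appendix.

The threshold is therefore $n=e^{K\Lambda(J,\theta)}$. Below it, no estimator is asymptotically better in the worst case than always answering $1/2$. Above it, the error of HOIS vanishes uniformly over domains.

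To see why, note that $n$ episodes reveal the directions in which $S$ has eigenvalues above $1/n$. We show that a smooth vector concentrated near $k=K(1+z)/2$ is made up of eigenvectors with eigenvalues about $e^{-K\Lambda(J,z)}$. The evaluation policy places $z$ within $O(K^{-1/2})$ of $\theta$, with Gaussian fluctuations.

**Corollary 2.** *Let $\kappa(\theta)=\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta)$. Then:*

1. *$\Lambda(1,\theta)=\kappa(\theta)$ and $\Lambda(J,1)=\log(J+1)$.*
2. *For $J\ge2$, $\kappa(\theta)<\Lambda(J,\theta)<J\kappa(\theta)$.*
3. *For $J\ge2$, $\Lambda(J,\theta)/(J\kappa(\theta))\to\operatorname{arccosh}(J)/\sqrt{J^2-1}$ as $\theta\to0$.*
4. *$\Lambda(J,\theta)=(1-\sqrt{1-\theta^2})\log J+O(1)$ as $J\to\infty$.*

These are computations with (5), given in the appendix. By the first, a problem with $H$ primitive decisions has threshold $e^{H\kappa(\theta)}$. We therefore call $K\Lambda(J,\theta)/\kappa(\theta)$ the *effective horizon*. If the flags are logged, we can keep one step per window and use the case $J=1$, which gives effective horizon $H/J$. Table 1 compares the two situations.

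| | $J=2$ | $J=3$ | $J=10$ | $J=100$ |
|---|---|---|---|---|
| Boundaries logged | 0.500 | 0.333 | 0.100 | 0.010 |
| Hidden, $\theta\to0$ | 0.760 | 0.623 | 0.301 | 0.053 |
| Hidden, $\theta=1$ | 0.792 | 0.667 | 0.346 | 0.067 |

*Table 1: Effective horizon as a fraction of $H$, computed from Corollary 2.*

Our lower bound uses options whose mean length is $J$. If every option must last at least $J$ steps, the upper bound still holds, and it is sharp to leading order as $J\to\infty$. Indeed, the lower bound can be applied to windows of length $J'=\lceil J/\log J\rceil$, padded with $J$ steps without adoptions between them and at each end. Corollary 2 gives $\Lambda(J',\theta)/(J+J')\sim\Lambda(J,\theta)/J$.

## 5 Going Further: Other Pairs of Policies

Condition (1) limits the importance ratios to $2$, and it is conservative when the policies differ mainly on rare options. For long options, we can use their Bhattacharyya coefficient instead.

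**Theorem 3.** *Let $0<\alpha<\pi/4$. Suppose that $\mu_e\le C\mu_b$ and, for every $s$,*
$$\sum_o\sqrt{\mu_b(o\mid s)\mu_e(o\mid s)}\ge\cos\alpha .$$
*There is a constant $C'=C'(C,\alpha)$ such that, for each fixed $J$, an estimator has worst-case MSE tending to zero as $K\to\infty$ whenever*
$$n\ge\big(C'J^{2\sin^2\alpha}\big)^K.$$
*If $C\ge2$, the exponent $2\sin^2\alpha$ cannot be lowered over this class of policies.* **Proof.** See appendix.

For example, the first experiment in [1] chooses a random option rather than the greedy one with probability $0.3$ under $\mu_b$ and $0.05$ under $\mu_e$. These probabilities give $2\sin^2\alpha<0.241$. Each hidden option then costs a factor $O(J^{0.241})$ in data, while it contributes a factor of order $J$ to the second moment of (3).

## 6 Covariance Testing with Hidden Options

Since most weights are irrelevant, one might hope that a covariance test would drop them. When the only reward comes at the last step, INCRIS returns one of the estimates
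$$\widehat V_k=\frac1n\sum_{i=1}^n B_k^{(i)}G^{(i)},\qquad B_k=\prod_{t>H-k}\rho_t,\qquad 0\le k\le H.$$
All of these can fail simultaneously.

**Theorem 4.** *Fix $J$ and $0<\theta<1$. There are policies satisfying (1) and domains with $J$-hidden options such that $V\to1$ as $K\to\infty$, but $\max_k\widehat V_k\to0$ in probability whenever $\limsup(\log n)/H<\kappa(\theta)$.* **Proof.** See appendix.

Thus even an oracle choice of $k$ has effective horizon at least $H$. For every $J\ge2$, there is an exponentially wide range of sample sizes in which the worst-case error of HOIS tends to zero and the error of INCRIS tends to one.

## 7 Conclusion

Options shorten the horizon of OPE even when their boundaries are hidden, and (5) gives the exact amount. Hiding the boundaries of long options multiplies the effective horizon by a factor of order $\log J$. The horizon appears in an exponent, so terminations are worth logging whenever possible.

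Our results are worst-case statements, and we have not tested HOIS empirically. The exact rate at fixed $J$ for an asymmetric range of importance ratios remains open, as does the case where a window can contain several adoptions.

## A Proof of Theorem 1 and Corollary 1

For $g\in\mathbb R^{K+1}$, write $p_g(z)=g^\top b_z=\sum_m\hat g_mz^m$. This is a bijection onto the polynomials of degree at most $K$. For uniform $y$ we have $p_g(z)=\mathbb E[g(|y|)\prod_j(1+zy_j)]$. So $g(|y|)$ has Fourier–Walsh coefficient $\hat g_m/\binom Km$ on each set of size $m$, and
$$g^\top Sh=\sum_{m=0}^K\delta^m\,\hat g_m\hat h_m\Big/\binom Km. \tag{6}$$
In particular, $S$ is positive definite.

**Upper bound.** Given an episode, draw independent coins $x_t\in\{\pm1\}$ with means $(\rho_t-1)/\theta$. Each $x_t$ is fair given the past and $(s_t,\beta_t)$, so $x$ is uniform on $\{\pm1\}^H$. Let $y_j$ be the coin at the adoption in window $j$, or a fresh fair coin if there is none. Each $y_j$ is fair given the earlier windows, so $y$ is also uniform.

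Put $g(k)=\mathbb E[2G-1\mid |y|=k]\in[-1,1]$. Averaging over the coins and using (2) gives
$$2V-1=\mathbb E\Big[(2G-1)\prod_j(1+\theta y_j)\Big]=g^\top b_\theta .$$

Let $y'_j$ be the coin at an independent uniform step of window $j$. Then $W_h$ is the conditional mean of $h(|y'|)$ given the episode. Let $\mathcal F$ be generated by the executed trajectory and the coins at adoptions. Given $\mathcal F$, the other coins are independent and fair, so the $y'_j$ are independent with means $\delta\,\mathbb E[y_j\mid\mathcal F]$. A $\delta$-correlated copy of $y$, made with fresh randomness, has the same conditional law. Therefore
$$\mathbb E[W_h(2G-1)]=g^\top Sh .$$
The bias is $\frac12g^\top(Sh-b_\theta)$, which is at most $\frac12\|Sh-b_\theta\|_1$ in absolute value.

Two draws of $y'$ that are independent given $x$ are uniform and $\delta$-correlated. Jensen's inequality therefore gives
$$\mathbb EW_h^2\le\mathbb E\big(\mathbb E[h(|y'|)\mid x]\big)^2=h^\top Sh .$$
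The variance is at most $h^\top Sh/(4n)$, and so the MSE is at most $U_n$.

**Lower bound.** Take a constant observation and two options $\pm1$, with $\mu_b(o)=1/2$ and $\mu_e(o)=(1+\theta o)/2$. Then $x_t=o_t$. For $\|g\|_\infty\le1$, let the domain $\mathcal E_g$ adopt at an independent uniform step of each window. At the end it pays a Bernoulli return with mean $(1+g(|y|))/2$.

Its value is $(1+g^\top b_\theta)/2$. Given the logged proposals, its return has mean $(1+W_g)/2$, and $\mathbb EW_g^2=g^\top Sg$. The Hellinger affinity between one log from $\mathcal E_g$ and one from $\mathcal E_{-g}$ is
$$\mathbb E\sqrt{1-W_g^2}\ge1-g^\top Sg.$$
For $n$ logs, the total variation distance is thus at most $\sqrt{1-(1-g^\top Sg)^{2n}}\le\sqrt{2n\,g^\top Sg}$. Any number has average squared distance at least $\frac14(g^\top b_\theta)^2$ from the two values. Integrating over the overlap of the two laws gives
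$$R_n\ge\tfrac14(g^\top b_\theta)^2\Big(1-\sqrt{2n\,g^\top Sg}\Big). \tag{7}$$

The squared dual norm of $(\|g\|_\infty^2+n\,g^\top Sg)^{1/2}$ at $b$ is $\min_c(\|b-c\|_1^2+c^\top S^{-1}c/n)$. Setting $c=Sh$ shows that
$$4U_n=\max_{g\ne0}\frac{(g^\top b_\theta)^2}{\|g\|_\infty^2+n\,g^\top Sg}. \tag{8}$$
Scale a maximizer so that the denominator is $1/4$. Then (7) gives $R_n\ge\frac14(1-2^{-1/2})U_n\ge U_n/14$.

**Corollary 1.** By (6) and Cauchy–Schwarz, $b_1^\top S^{-1}b_1=\sum_m\binom KmJ^m=(J+1)^K$. Optimizing (4) over multiples of $S^{-1}b_1$ gives the claimed value as an upper bound. For the reverse inequality, take $g(k)=\big(\frac{1-J}{1+J}\big)^{K-k}$ in (8), with $0^0=1$. Then $p_g(z)=\big(\frac{1+Jz}{1+J}\big)^K$, so $\|g\|_\infty=g^\top b_1=1$ and $g^\top Sg=(J+1)^{-K}$. ∎

## B Proof of Theorem 2

Let $c_k=(k+1)(K-k)$, so that $c_{-1}=c_K=0$. Define symmetric positive semidefinite matrices $L$ and $A$ by
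$$(Lg)(k)=c_k\big(g(k)-g(k+1)\big)+c_{k-1}\big(g(k)-g(k-1)\big),$$
$$(Ag)(k)=(2k-K)^2g(k)+(1-\delta^2)(Lg)(k).$$
We write $P=1-z^2$ and $Q=z^2-\delta^2$.

### B.1 A commuting matrix

**Lemma 1.** *The matrices $A$ and $S$ commute. Moreover, $p_{Ag}=\mathcal Dp_g$, where*
$$\mathcal Dp=-Q(Pp')'+2KzPp'+(K^2z^2+KP)p .$$

**Proof.** Let $T=Kz+P\,\frac{d}{dz}$. Differentiating the formula for $b_z(k)$ in $z$ gives
$$Tb_z(k)=(2k-K)b_z(k),\qquad (Pb_z')'=-Lb_z.$$
Since $A$ is symmetric, $p_{Ag}=T^2p_g-(1-\delta^2)(Pp_g')'$, which expands to $\mathcal Dp_g$. On monomials, for some real numbers $a_m$,
$$\mathcal Dz^m=(K-m)(K-m-1)z^{m+2}+a_mz^m+\delta^2m(m-1)z^{m-2}.$$
Monomials are orthogonal for the inner product (6), and
$$(K-m)(K-m-1)\frac{\delta^{m+2}}{\binom K{m+2}}=\delta^2(m+2)(m+1)\frac{\delta^m}{\binom Km}.$$
Hence $\mathcal D$ is self-adjoint for (6), which says that $AS=SA$. ∎

### B.2 The eigenvalues

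Fix an orthonormal basis of common eigenvectors. When $J=1$ both matrices are diagonal, and we take the coordinate vectors.

**Lemma 2.** *Fix $J$ and $\lambda_1<1$. If a basis vector has eigenvalue $K^2\lambda$ for $A$, with $0\le\lambda\le\lambda_1$, then its eigenvalue $\sigma$ for $S$ satisfies*
$$\log\sigma=-K\Lambda(J,\sqrt\lambda)+O(\log K),$$
*uniformly in $\lambda$.*

**Proof.** For $J=1$ we have $\sigma=2^{-K}\binom Kk$ and $\lambda=(2k/K-1)^2$. The claim follows from Stirling's formula and $\Lambda(1,\cdot)=\kappa$, which is computed directly in Appendix C.

Let $J\ge2$. Constants below depend only on $J$ and $\lambda_1$. Let $g$ be the eigenvector and $p=p_g$. The off-diagonal entries of the tridiagonal matrix $A$ are nonzero, so $g(K)\ne0$. Rescale so that $p(1)=g(K)=1$. The last row of $S$ is $2^{-K}b_\delta^\top$, which gives
$$\sigma=2^{-K}p(\delta). \tag{9}$$

*Step 1: positivity.* Set $\Delta=(1-\delta^2)z^2-\lambda Q$. On $[\delta,1]$ we have $Q\le(1-\delta^2)z^2$, so $\Delta$ is bounded below by a positive constant. Substituting $p=Q^{K/2}q$ in $\mathcal Dp=K^2\lambda p$ gives
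$$(Pq')'=\frac{K^2\Delta+2K(1-\delta^2)z^2}{Q^2}\,q\qquad\text{on }(\delta,1].$$
The coefficient is positive, $q(1)>0$, and $Pq'$ vanishes at $1$. Integrating leftward from $1$ shows that $q'<0$ as long as $q>0$. Thus $q>0$ and $q'<0$ throughout $(\delta,1)$. Together with (9), this gives $p>0$ on $[\delta,1]$.

*Step 2: the logarithmic derivative.* Let $Y=Pp'/(Kp)$. The equation for $p$ becomes
$$QY'=P-\frac KP\Big(QY^2-2zPY+P(\lambda-z^2)\Big).$$
With $w_0=\sqrt{P\Delta}$, one root of the quadratic in parentheses is
$$Y_0=\frac{zP-w_0}{Q}=\frac{\sqrt P\,(\lambda-z^2)}{z\sqrt P+\sqrt\Delta}.$$
The second expression shows that $Y_0(1)=0$ and $|Y_0'|\le C/\sqrt P$.

Put $E=Y-Y_0$ and $w=zP-QY$. Step 1 gives $w=-QPq'/(Kq)\ge0$. The quadratic equals $-E(w+w_0)$, so
$$QE'=\frac{K(w+w_0)}P\,E+P-QY_0' .$$
Consequently, wherever $E\neq0$ in $(\delta,1)$,
$$Q\sqrt P\,|E|'\ge cK|E|-C. \tag{10}$$
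If $|E|$ exceeded $C/(cK)$ at some point, it would increase from there on, contradicting $E(1)=0$. Hence $|E|=O(1/K)$.

For $z\ge(1+\delta)/2$, inequality (10) also gives $|E|'\ge-C/\sqrt{1-z}$ after enlarging $C$. So $|E|=O(\sqrt{1-z})$ there. Using the first bound below $1-K^{-2}$ and the second above it, we obtain $K\int_\delta^1|E|/P\,dz=O(\log K)$. By (9),
$$-\log\sigma=K\,\mathcal I(\lambda)+O(\log K),\qquad \mathcal I(\lambda)=\log2+\int_\delta^1\frac{z-\sqrt{\Delta/P}}{Q}\,dz. \tag{11}$$

*Step 3: the integral.* For $\lambda=0$, substitute $u=\sqrt P$ and put $a=\sqrt{1-\delta^2}$. The integral becomes $-\int_0^a du/(a+u)=-\log2$, so $\mathcal I(0)=0$. For every $\lambda\in[0,1]$, therefore,
$$\mathcal I(\lambda)=\int_\delta^1\frac{az-\sqrt{a^2z^2-\lambda Q}}{Q\sqrt P}\,dz .$$
Now substitute $z^2=\delta^2/N$, where $N=\cos^2\phi+\delta^2\sin^2\phi$. Then
$$Q=a^2z^2\sin^2\phi,\qquad P=\frac{a^2\cos^2\phi}{N},\qquad \frac{dz}z=\frac{a^2\sin\phi\cos\phi}{N}\,d\phi.$$
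This gives $\mathcal I(\lambda)=\Lambda(J,\sqrt\lambda)$. ∎

### B.3 Localization

Fix $\bar\theta\in(\theta,1)$ and a smooth, even, nonzero function $\psi\ge0$ supported in $[-1,1]$. Let $d=K^{1/3}$ and $\theta_\ell=2\ell/K-1$. Define
$$u_\ell(k)=\frac{\psi((k-\ell)/d)}{\sum_{i\in\mathbb Z}\psi(i/d)} .$$
For $|\theta_\ell|\le\bar\theta$ and large $K$, this vector is supported in $\{0,\dots,K\}$. Let $M=(I+nS)^{-1}$, and define
$$\mathcal L_-=\{\ell:|\theta_\ell|\le\bar\theta,\ K\Lambda(J,\theta_\ell)\le\log n-K^{9/20}\},$$
$$\mathcal L_+=\{\ell:|\theta_\ell|\le\bar\theta,\ K\Lambda(J,\theta_\ell)\ge\log n+K^{9/20}\}.$$

**Lemma 3.** *For large $K$, we have $\|Mu_\ell\|_2\le K^{-2}$ for all $\ell\in\mathcal L_-$, and $\|Mu_\ell-u_\ell\|_2\le K^{-2}$ for all $\ell\in\mathcal L_+$.*

**Proof.** In the variable $v=(k-\ell)/d$, the matrix $K^{-4/3}(A-K^2\theta_\ell^2I)$ acts on a function $\chi$ as
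$$\chi\mapsto(4\theta_\ell v+4K^{-2/3}v^2)\chi-(1-\delta^2)\nabla^-(a\,\nabla^+\chi).$$
Here $\nabla^\pm$ are the forward and backward difference quotients with step $1/d$. The function $a(v)=c_{\ell+dv}/K^2$ is a quadratic with bounded coefficients.

This map enlarges supports by at most $1/d$ on each side. On functions supported in $[-2,2]$, it is bounded from $C^{i+2}$ to $C^i$ for every $i$, uniformly in $K$ and $\ell$. Iterating gives, for each fixed $r$,
$$\|(A-K^2\theta_\ell^2I)^ru_\ell\|_2\le C_rK^{4r/3}.$$
The component of $u_\ell$ on eigenvectors with $|\lambda-\theta_\ell^2|>K^{-3/5}$ thus has norm at most $C_rK^{-r/15}$. Taking $r=45$ makes it $O(K^{-3})$.

For the remaining eigenvectors, apply Lemma 2 with $\lambda_1=(1+\bar\theta^2)/2$. Since $\Lambda(J,\sqrt\lambda)$ is Lipschitz on $[0,\lambda_1]$,
$$\log\sigma=-K\Lambda(J,\theta_\ell)+O(K^{2/5}).$$
So $\log(n\sigma)\ge\frac12K^{9/20}$ if $\ell\in\mathcal L_-$, and $\log(n\sigma)\le-\frac12K^{9/20}$ if $\ell\in\mathcal L_+$. The eigenvalues of $M$ are $1/(1+n\sigma)\in[0,1]$, and both claims follow. ∎

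### B.4 Completing the proof

If $\ell$ has law $b_\theta$, the central limit theorem and the delta method give
$$\sqrt K\big(\Lambda(J,\theta_\ell)-\Lambda(J,\theta)\big)\Rightarrow\mathcal N(0,\nu^2).$$
Hence $b_\theta(\mathcal L_-)\to\Phi(\gamma)$ and $b_\theta(\mathcal L_+)\to\Phi(-\gamma)$.

The vector $b_\theta$ is unimodal with maximum $O(K^{-1/2})$. Shifting it by at most $d$ therefore changes it by $O(K^{-1/6})$ in $\ell_1(\mathbb Z)$. Its smoothed version $\bar b=\sum_\ell b_\theta(\ell)u_\ell$ thus satisfies $\|\bar b-b_\theta\|_1\to0$ and $\|\bar b\|_2\le\|b_\theta\|_2\to0$.

**Upper bound.** Take $v=\sum_{\ell\in\mathcal L_-}b_\theta(\ell)u_\ell$ and $h=nMv$, so that $Sh=v-Mv$. Lemma 3 gives $\|Mv\|_1\le\sqrt{K+1}\,K^{-2}$. Therefore
$$\|Sh-b_\theta\|_1\le\Phi(-\gamma)+o(1),\qquad \frac{h^\top Sh}n=v^\top M(nS)Mv\le\|v\|_2^2\le\|\bar b\|_2^2\to0 .$$
It follows that $\limsup U_n\le\frac14\Phi(-\gamma)^2$.

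**Lower bound.** Take $v=\sum_{\ell\in\mathcal L_+}u_\ell$, whose entries lie in $[0,1]$, and let $g=Mv$. Lemma 3 gives $\|g-v\|_2\le(K+1)K^{-2}$. Hence $\|g\|_\infty\le1+o(1)$. Since $\psi$ is even,
$$g^\top b_\theta=\bar b(\mathcal L_+)+o(1)\to\Phi(-\gamma).$$
Also $nSg=v-g$, so $n\,g^\top Sg\le\|v\|_2\|v-g\|_2=O(K^{-1/2})$. Applying (7) to $g/\max(1,\|g\|_\infty)$ gives $\liminf R_n\ge\frac14\Phi(-\gamma)^2$.

The worst-case MSE of HOIS lies between $R_n$ and $U_n$, which proves the theorem. ∎

## C Proof of Corollary 2

For $J=1$, differentiating (5) and substituting $u=\cos\phi$ gives
$$\partial_\theta\Lambda(1,\theta)=\int_0^1\frac{\theta\,du}{\sqrt{1-\theta^2+\theta^2u^2}}=\operatorname{artanh}\theta=\kappa'(\theta).$$
Both $\Lambda(1,\cdot)$ and $\kappa$ vanish at zero, so they agree. For $J\ge2$ and $\lambda=1$ we have $\Delta=\delta^2P$. The integrand in (11) is then $1/(z+\delta)$, so $\Lambda(J,1)=\mathcal I(1)=\log(J+1)$. This proves item 1.

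Let $N=\cos^2\phi+\delta^2\sin^2\phi$. Item 2 follows from $\delta<\sqrt N<1$ on $(0,\pi/2)$.

For the last two items, write $\Lambda=\int_0^{\pi/2} f(\phi)N^{-1/2}d\phi$, where
$$f(\phi)=\frac{\theta^2\sin\phi}{1+\sqrt{1-\theta^2\sin^2\phi}},\qquad\text{and note that}\qquad \int_0^{\pi/2}\frac{\sin\phi}{\sqrt N}\,d\phi=\frac{J\operatorname{arccosh}J}{\sqrt{J^2-1}}.$$
As $\theta\to0$, we have $f\sim\frac12\theta^2\sin\phi$ uniformly and $\kappa\sim\frac12\theta^2$, which gives item 3. Item 4 follows from $f=(1-\sqrt{1-\theta^2})\sin\phi+O(\cos\phi)$ and $\cos\phi\le\sqrt N$. ∎

## D Proof of Theorem 3

Let $\cos\alpha_s$ be the Bhattacharyya coefficient at $s$, and let $\zeta_0=\tan\alpha<1$. For complex $|\zeta|<1$, define
$$f_t=\frac1{\zeta_0}\Big(\frac{\sqrt{\rho_t}}{\cos\alpha_{s_t}}-1\Big),\qquad a_t=\frac{\tan\alpha_{s_t}}{\zeta_0}\le1,\qquad \rho_t(\zeta)=\frac{(1+\zeta f_t)^2}{1+a_t^2\zeta^2}.$$
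Given the past and $(s_t,\beta_t)$, the variable $f_t$ has mean zero and variance $a_t^2$. It is bounded in terms of $C$ and $\alpha$. Thus $\rho_t(\zeta)$ has conditional mean one, and $\rho_t(\zeta_0)=\rho_t$. The conditional mean of $|\rho_t(\zeta)|$ is
$$\frac{1+a_t^2|\zeta|^2}{|1+a_t^2\zeta^2|}\le\frac{1+|\zeta|^2}{|1+\zeta^2|}=:\omega .$$
The inequality holds because, for $\zeta=re^{i\phi}$, the quantity $\omega^{-2}=1-(2r\sin\phi/(1+r^2))^2$ is nonincreasing in $r\in[0,1)$.

From a log we can compute the analytic function
$$Z(\zeta)=(1+\zeta^2)^K\,G\prod_{j=1}^K\Big(1+\sum_{t\in I_j}(\rho_t(\zeta)-1)\Big)=\sum_{i\ge0}Z_i\zeta^i .$$
Conditioning on the executed trajectory gives
$$F(\zeta):=\mathbb EZ(\zeta)=(1+\zeta^2)^K\,\mathbb E\Big[G\prod_{t:\beta_t=1}\rho_t(\zeta)\Big].$$
In particular, $F(\zeta_0)=(1+\zeta_0^2)^KV$. The running product of $|\rho_t(\zeta)|/\omega$ over adoptions is a supermartingale. Since $\omega\ge1$ and there are at most $K$ adoptions, $|F(\zeta)|\le(1+|\zeta|^2)^K$.

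Our estimator is the sample mean of
$$(1+\zeta_0^2)^{-K}\sum_{i\le m}Z_i\zeta_0^i,\qquad m=\lfloor2K\sin^2\alpha+K^{2/3}\rfloor .$$

**Bias.** Let $u=K^{-1/3}$. For large $K$, Cauchy's estimate on $|\zeta|=\zeta_0e^u<1$ bounds the bias by
$$\Big(\frac{1+\zeta_0^2e^{2u}}{1+\zeta_0^2}\Big)^K\frac{e^{-(m+1)u}}{1-e^{-u}}\le\frac{e^{-K^{1/3}/2}}{1-e^{-u}}\to0 .$$
Here we used that $\log(1+\zeta_0^2e^{2u})$ has derivative $2\sin^2\alpha$ at zero and second derivative at most one.

**Variance.** On $|\zeta|=(2J)^{-1/2}$, the variables $\rho_t(\zeta)-1$ are martingale differences of size $O(J^{-1/2})$. Each window's factor therefore has bounded conditional second moment, and $\mathbb E|Z(\zeta)|^2\le C_1^K$ for some $C_1=C_1(C,\alpha)$. Cauchy's formula gives $\mathbb E|Z_i|^2\le C_1^K(2J)^i$. The variance is thus at most $(m+1)^2C_1^K(2J)^m/n$, which tends to zero if $C'=4C_1$.

**Sharpness.** The two-option policies of Appendix A with $\theta=\sin2\alpha$ have Bhattacharyya coefficient $\cos\alpha$ and ratios at most $2$. The lower bound in Theorem 2 was proved for these policies. By Corollary 2, its exponent is $\Lambda(J,\theta)=2\sin^2\alpha\,\log J+O(1)$. ∎

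## E Proof of Theorem 4

Use the policies and adoption times of $\mathcal E_g$ from Appendix A. At the last step, pay
$$G=\mathbf 1\Big\{\frac1K\sum_jy_j\ge\theta-K^{-1/4}\Big\}.$$
Chebyshev's inequality gives $V\to1$.

Write $\kappa=\kappa(\theta)$, and choose $\epsilon>0$ with $\log n\le(1-3\epsilon)\kappa H$ for large $H$. Let $\mathcal A_k$ be the event $\log B_k\le(1-2\epsilon)\kappa H$. Since $\mathbb EB_k=1$, Markov's inequality and a union bound show that every episode satisfies every $\mathcal A_k$, except with probability $(H+1)e^{-\epsilon\kappa H}$.

Let $\Pr_k$ be the law that uses $\mu_b$ for the first $H-k$ steps and $\mu_e$ afterward. Then
$$\mathbb E[B_kG\mathbf 1_{\mathcal A_k}]=\Pr\nolimits_k(G=1,\ \mathcal A_k).$$
There are two cases, with a constant $c>0$ independent of $k$ and $H$.

- If $k\ge(1-\epsilon)H$, then $\log B_k$ is a sum of $k$ independent bounded variables, each of mean $\kappa$ under $\Pr_k$. Hoeffding's inequality gives $\Pr_k(\mathcal A_k)\le e^{-cH}$.
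- If $k<(1-\epsilon)H$, then the $y_j$ are independent under $\Pr_k$, with average mean $\theta k/H<(1-\epsilon)\theta$. Hoeffding's inequality gives $\Pr_k(G=1)\le e^{-cH}$ for large $H$.

Thus $\sum_k\frac1n\sum_iB_k^{(i)}G^{(i)}\mathbf 1_{\mathcal A_k}^{(i)}$ has expectation at most $(H+1)e^{-cH}$. With probability tending to one it equals $\sum_k\widehat V_k$. Hence $\max_k\widehat V_k\to0$ in probability. ∎
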